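# Cross Validation for Linear SVM When the Models Cannot Fit in Memory

Claude

*Autonomous unpublished manuscript*

When data are larger than memory, the block minimization framework of Yu, Hsieh, Chang and Lin conducts $v$-fold cross validation by either keeping $v$ models or reading the data $v$ times as often. We show that this cost is essentially unavoidable for methods that read fixed files in a fixed order. Let $l$ instances be randomly split into sufficiently many files. For every $\delta>0$, a method that makes $p$ passes, keeps $S$ bits, and decides whether the cross-validation accuracy of L1-loss SVM is 100% needs $p(S+l)=\Omega(lv^{1-\delta})$. The bound holds for data with $O(l)$ features and a dual condition number of at most 200, on which training is easy. If the fold size exceeds a constant depending on $\delta$, it holds even when every held-out decision value is at least $10^{-4}$ in magnitude. The same bound holds, for random folds and for leave-one-out, if all but a small constant fraction of the held-out predictions must be reported. For the least-squares loss, the cost of this last task does not depend on $v$.

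Categories and Subject Descriptors: I.5.2 [**Pattern Recognition**]: Design Methodology; F.2.3 [**Analysis of Algorithms and Problem Complexity**]: Tradeoffs between Complexity Measures

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Block minimization, cross validation, communication complexity, support vector machines

## 1. INTRODUCTION

A linear classifier is seldom trained only once, because users evaluate it and select its parameters by cross validation (CV). Yu et al. [2012] therefore make the support of parameter selection a requirement of their method for data larger than memory. Their Section 6.2 gives two implementations of $v$-fold CV. One trains the $v$ models in turn, which multiplies the loading time by $v$. The other trains them together, which multiplies the space for models by $v$. In both,

$$\text{passes}\times\text{memory for CV}\ \approx\ v\times(\text{passes}\times\text{memory for training}).\tag{1}$$

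Their conclusion lists the extra memory among the obstacles to a complete disk-level tool.

The factor $v$ looks wasteful. The $v$ training sets are almost the same, and we need only one bit per instance rather than the models themselves. Further, an inner product of unit vectors can be estimated to constant accuracy from a short random sketch. One may thus expect that only predictions very near the decision boundary are expensive.

This paper shows that the expectation is wrong. For methods that read fixed files in the same order at every pass, we prove the following results on well-conditioned data.

- Eq. (1) is optimal up to $v^{\delta}$ and logarithmic factors for computing the exact CV accuracy, even if no held-out decision value is near zero. It is optimal up to logarithmic factors if these values may be polynomially small in $v$.
- The first bound also holds for reporting all but a small constant fraction of the predictions under random folds.
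- For the least-squares loss, the latter task needs no factor $v$.

The main construction is a data set on which holding out a fold makes the SVM solution evaluate a layered network. The network solves a problem from the theory of quantum query algorithms, whose answer is robust to perturbation but cannot be found with little communication.

Section 2 gives the model, and Section 3 states the lower bounds. The hard data sets are described in Section 4. Section 5 treats the least-squares loss, Section 6 reviews related work, and Section 7 discusses limitations. Proofs are in the appendices.

## 2. CROSS VALIDATION WITH LIMITED MEMORY

For instances $(x_i,y_i)\in R^n\times\{\pm1\}$, $i=1,\dots,l$, let $z_i=y_ix_i$ and $Q_{ij}=z_i^Tz_j$. We consider L1-loss SVM with $C=1$:

$$\min_w\ \tfrac12w^Tw+\sum_i\max(1-z_i^Tw,0).\tag{2}$$

Its dual minimizes $f(\alpha)=\frac12\alpha^TQ\alpha-e^T\alpha$ over $[0,1]^l$, where $e$ is the vector of ones, and $w=\sum_i\alpha_iz_i$.

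Divide the indices into $v$ folds, $2\le v\le l$. The *validation value* of instance $i$ is $d_i=z_i^Tw$, where $w$ solves (2) without the fold of $i$. The CV accuracy is the fraction of instances with $d_i>0$. The *standard folds* put instance $i$ in fold $i\bmod v$. Leave-one-out is the case $v=l$.

We call a data set *well conditioned* if $n\le2l$ and all eigenvalues of $Q$ lie in $[0.01,2]$.

As in Algorithm 4 of Yu et al. [2012], each instance is stored in one of $m$ files, chosen independently and uniformly. A *$(p,S)$-method* makes $p\ge1$ passes, and each pass loads files $1,\dots,m$ in order. It may use unlimited time and space while a file is loaded, but keeps only $S$ bits from one file to the next. It knows the indices and the folds, has a free random string, and answers at the end. Probabilities include the random split.

The following standard estimate makes Eq. (1) precise.

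**THEOREM 2.1.** *Let $1\le s\le v$ and $0<\gamma<1$. On well-conditioned data, dual block minimization with exact sub-problem solutions, run on $s$ folds at a time, finds every $d_i$ within $\gamma$. It keeps $O(sl)$ numbers and makes $O((v/s)\log^2l\,\log(l/\gamma))$ passes.*

The proof is in Appendix A. In particular, training one model takes only polylogarithmically many passes.

## 3. LOWER BOUNDS FOR L1-LOSS SVM

### 3.1. Computing the Accuracy

**THEOREM 3.1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $m\ge1/c$ and $v\le cl$, and use the standard folds. Suppose that, on every well-conditioned data set with $|d_i|\ge10^{-4}$ for all $i$, a $(p,S)$-method decides with probability at least $0.9$ whether the CV accuracy is 100%. Then*

$$p\,(S+l)\ \ge\ c\,l\,v^{1-\delta}.\tag{3}$$

*If $10^{-4}$ is replaced by $c$, the conclusion holds for all $v\le l$.*

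For example, a method that keeps a constant number of vectors like $w$ and $\alpha$, with $O(\log l)$ bits per entry, needs $l^{1-\delta}$ passes for leave-one-out once $l$ is large. Our hard data sets have $O(lv)$ nonzero values, so the bound (3) is nearly their total size.

The loss of $v^\delta$ disappears if small validation values are allowed.

**THEOREM 3.2.** *Let $m\ge400$ and use the standard folds. If a $(p,S)$-method makes the same decision with probability at least $0.9$ on every well-conditioned data set with $|d_i|\ge v^{-21}$ for all $i$, then $p(S+l\log v)=\Omega(lv)$.*

### 3.2. Reporting Most Predictions

Held-out predictions are also needed for calibration and for combining models. Here we allow mistakes and random folds.

**THEOREM 3.3.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $m\ge1/c$. Let the folds be drawn independently of the data, so that any two indices share a fold with probability at most $1/v$. Suppose that, on every well-conditioned data set, a $(p,S)$-method outputs labels $\hat y_1,\dots,\hat y_l$ with*

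$$E\,\#\{i:\ |d_i|\ge c,\ \hat y_i\ne y_i\,\mathrm{sgn}(d_i)\}\le cl.\tag{4}$$

*Then (3) holds.*

The assumption covers independent fold assignments, random balanced partitions, and leave-one-out. The three theorems are proved in Appendix D from the two lemmas of the next section.

## 4. CONSTRUCTING HARD DATA SETS

### 4.1. A Robust Problem for Two Players

Let $\odot$ be the entrywise product, and let clip truncate each entry to $[-1,1]$. A *chain* has a length $L\ge2$, a width $M$ that is a power of two, and $M\times M$ matrices $V_1,\dots,V_L$ of spectral norm at most one. We require $V_{L-1}=ee^T/M$ and $V_L=I$. Sign vectors $\sigma_0,\dots,\sigma_L\in\{\pm1\}^M$ generate the *states*

$$s_0=\sigma_0,\qquad s_j=V_j(\sigma_j\odot\mathrm{clip}(s_{j-1})).\tag{5}$$

We call $(\sigma_0,\dots,\sigma_{L-1})$ the *input*. It determines a number $\Phi\in[-1,1]$ with $s_{L-1}=\Phi e$, and then $s_L=\Phi\sigma_L$. For $\tau\in(0,1]$, an input is *high* if $\Phi\ge2\tau$ and *low* if $|\Phi|\le\tau/4$.

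Each position $0,\dots,L$ is owned by one of two players, Alice and Bob, who see only their own vectors. A chain is *$(\tau,R)$-hard* if there are distributions $\mu_+$ on high inputs and $\mu_-$ on low inputs such that

1. each input vector $\sigma_j$ is uniform under both distributions, and
2. no randomized protocol with at most $R$ bits tells high from low with error at most $1/3$ under both.

**LEMMA 4.1.** *(a) For every $\delta\in(0,1)$ there are constants $L$ and $\tau$ such that, for every large $M_0$, some chain of length $L$ and width $M\in[M_0/8,M_0]$ is $(\tau,M^{1-\delta})$-hard. The entries of its states are $o(\sqrt M)$, uniformly over inputs.*

*(b) For every large power of two $M$, some chain of length 4 and width $M$ is $(2/M,\Omega(M))$-hard.*

The proof is in Appendix B. Part (a) adapts the Rorrelation problem of Tal [2020] to clipped states.

### 4.2. Evaluating a Chain by Holding Out Instances

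Fix a chain, $\tau$, an integer $K\ge1$, and $a_0>0$. Put

$$\eta=2^{-L-9}\tau,\qquad a_j=(32\eta^2)^ja_0,\qquad\theta=\tau a_L.$$

We require, for all states $s_j$,

$$a_0\le\eta\sqrt K,\qquad\theta\le1/32,\qquad16\eta a_0(1+\|s_j\|_\infty)\le\sqrt M.\tag{6}$$

A *group* of instances encodes $M$ inputs $(\sigma_{t,j})_{j<L}$, $t=1,\dots,M$, which we call *queries*. Let $h_1,\dots,h_M$ be the rows of a Hadamard matrix and put $\sigma_{t,L}=h_t$. The queries are *admissible* if, for every $j$, the matrix with columns $\sigma_{1,j},\dots,\sigma_{M,j}$ has norm at most $8\sqrt M$.

The group has three kinds of *shared* features: a key $(t,\kappa)$ for each $t\le M$ and $\kappa\le K$, signal layers $0,\dots,L$, and control layers $1,\dots,L$. Each layer has $M$ features. Every *core* instance $i$ has an offset $b_i$ and a vector $g_i$ on the shared features, as listed in Table I.

Table I: Core instances. Unlisted entries are zero.

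| Instance | $b_i$ | Entries of $g_i$ |
|---|---|---|
| Trigger $(t,1)$, called the *probe* | $-1/2$ | $1$ on key $(t,1)$; $\theta h_t/\sqrt M$ on signal layer $L$ |
| Trigger $(t,\kappa)$, $\kappa>1$ | $-1/4$ | $1$ on key $(t,\kappa)$ |
| Counterweight $t$ | $1/2$ | $-\theta h_t/\sqrt M$ on signal layer $L$ |
| Carrier $(t,\kappa)$, one for each player | $25/32$ | $1/4$ on key $(t,\kappa)$; $a_0\sigma_{t,0}/(K\sqrt M)$ on signal layer 0 if the player owns position 0; $a_{j-1}\sigma_{t,j}/(K\sqrt M)$ on control layer $j$ for each owned $j\ge1$ |
| Gate $(j,k,\epsilon,\epsilon')$, with $1\le j\le L$, $k\le M$, $\epsilon,\epsilon'=\pm1$ | $1$ | $-\eta\epsilon$ on feature $k$ of signal layer $j-1$; $-\eta\epsilon'$ on feature $k$ of control layer $j$; $\eta\epsilon\epsilon'$ times column $k$ of $V_j$ on signal layer $j$ |

The vector $z_i$ consists of $g_i$ and a private feature of value $1/4$. To realize the offset, we add 1024 *helpers* of $i$. Each has value $b_i/256$ on the private feature of $i$ and value $1/4$ on a private feature of its own. A group thus has

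$$\Gamma=1025(4L+3K+1)M$$

instances and fewer than $2\Gamma$ features. Only the carriers depend on the queries.

When all instances are present, carriers and gates have $\alpha_i=0$. Holding out the triggers of query $t$ moves its carriers to $\alpha_i=1$, so they add its sign vectors to $w$. The gates then evaluate (5), and the probe reads the result.

**LEMMA 4.2.** *Assume (6), and let the queries be admissible, each being high or low.*

1. *The Gram matrix of the group has eigenvalues in $[1/64,3/2]$.*
2. *If a single instance other than a trigger is held out, its validation value is at least $2^{-11}$.*
3. *If exactly the $K$ triggers of query $t$ are held out, the value of its probe is at least $\theta^2/2$ for a high query and at most $-\theta^2/2$ for a low one. Its other triggers have value $1/4$.*

The proof is in Appendix C.

## 5. CROSS VALIDATION FOR THE LEAST-SQUARES LOSS

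The gates rely on the constraint $\alpha_i\ge0$. The least-squares dual has no constraints, and the factor $v$ can then be removed.

**THEOREM 5.1.** *Replace the loss in (2) by $(1-z_i^Tw)^2$, and let $0<c<1/2$. For any folds and any well-conditioned data set, guarantee (4) can be met in $O(\log^2(1/c))$ passes while keeping $O(c^{-3}l\log(l/c))$ numbers.*

The proof, in Appendix E, combines known techniques. Together with Theorem 3.3, it shows that two losses that are both easy to train can differ polynomially in the cost of validation.

## 6. RELATED APPROACHES FOR CROSS VALIDATION

### 6.1. Exact and Approximate Methods

The closest work is Section 6.2 of Yu et al. [2012], whose two implementations are the endpoints of Theorem 2.1. Joulani et al. [2015] reduce the overhead of CV to $O(\log v)$ for single-pass incremental learners, which do not solve (2) exactly. Approximate CV replaces retraining with a local expansion around the full model (e.g., Wilson et al. [2020]). Nobel et al. [2024] evaluate such an expansion with a few randomized linear solves, as we do in Section 5. Theorem 3.3 shows that no implementation with near-linear memory and polylogarithmically many passes gives accurate leave-one-out predictions for L1-loss SVM on all well-conditioned data.

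### 6.2. Lower Bounds and Techniques

Streaming lower bounds for SVM, such as those of Andoni et al. [2020], concern training or estimating the objective value. We know of no earlier pass–memory lower bound for CV, or one that separates it from training.

Our hard problem descends from the $k$-fold Forrelation of Aaronson and Ambainis [2015]. Its query complexity, and that of Tal's variant, were determined by Bansal and Sinha [2021] and Sherstov et al. [2021], who also lift the bounds to communication. The direct-sum argument follows Braverman and Rao [2011]. Compressing a protocol on only one side of a promise appears in Göös et al. [2018]. Scaling layers geometrically to weaken feedback in an energy model appears in Xie and Seung [2003]. Our contribution is to realize the problem as CV of one well-conditioned SVM, with $\Theta(l)$ queries sharing $O(l)$ instances.

## 7. DISCUSSION AND CONCLUSIONS

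The lower bounds have three limitations. First, they are asymptotic worst-case results with very small constants, so they say nothing about five-fold CV on a particular data set. Second, Theorems 3.1 and 3.2 concern the exact accuracy. An estimate within $\epsilon$ can be obtained by validating $O(\epsilon^{-2})$ sampled instances. Third, anything written to disk counts toward $S$, and the order of files is fixed. Permuting the files at every pass, as in Section 5.2 of Yu et al. [2012], is not covered.

Within this model, training as many folds together as memory permits is nearly optimal. It remains open whether the factor $v^\delta$ can be removed when validation values are bounded away from zero.

## A. PROOF OF THEOREM 2.1

We follow the usual triangular-truncation argument (cf. Oswald [1994]). Fix a fold, let $\alpha^*$ be optimal, and put $\lambda=0.01$. Suppose a pass changes $\alpha$ to $\alpha'$. Let $Q^{\uparrow}$ be the strictly upper block-triangular part of $Q$. Recursively halving the nonempty blocks writes $Q^\uparrow$ as a sum of at most $\lceil\log_2l\rceil$ matrices of norm at most $\|Q\|$.

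The optimality conditions of the sub-problems give

$$(\nabla f(\alpha')+Q^\uparrow(\alpha-\alpha'))^T(\alpha^*-\alpha')\ge0.$$

By strong convexity,

$$f(\alpha')-f(\alpha^*)\le\frac{\|Q^\uparrow\|^2}{2\lambda}\|\alpha-\alpha'\|^2,\qquad f(\alpha)-f(\alpha')\ge\frac\lambda2\|\alpha-\alpha'\|^2.$$

Each pass therefore multiplies the gap by $1-\Omega(1/\log^2l)$. The gap at $\alpha=0$ is at most $l$, and $\|w-w^*\|^2$ is at most twice the gap. Because $\|z_i\|\le2$, the claimed number of passes suffices, including one pass per batch of folds for prediction. ∎

## B. PROOF OF LEMMA 4.1

**Masking.** It suffices to find a chain for which telling high from low, with worst-case error $1/3$, needs more than $R$ bits. Yao's minimax principle then gives a hard distribution, and its conditionals on high and low inputs satisfy property 2.

To obtain property 1, the owner of each input vector $\sigma_j$ draws a uniform sign vector $\pi_j$. We replace $\sigma_j$ by the consecutive vectors $\pi_j$ and $\pi_j\odot\sigma_j$, using the identity as the additional matrix. Since clip is odd and idempotent, $\Phi$ and the bound on state entries are unchanged. The length doubles. Property 2 persists because the players can draw the masks themselves.

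**Part (b).** Deciding whether sets $A,B\subseteq\{1,\dots,M/4\}$ intersect needs $\Omega(M)$ bits [Kalyanasundaram and Schnitger 1992]. Take orthogonal $q_0,q_1,q_2\in\{\pm1\}^4$. Alice forms $\sigma_0$ by writing $q_0$ for each member of $A$ and $q_1$ for each nonmember. Bob forms $\sigma_1$ from $B$ using $q_0$ and $q_2$. The chain of length 2 has $\Phi=4|A\cap B|/M$, and masking completes the proof.

**Results used for part (a).** For an orthogonal $D\times D$ matrix $U$ and $\zeta=(\zeta_1,\dots,\zeta_k)\in\{\pm1\}^{kD}$, let

$$\phi(\zeta)=D^{-1}\zeta_1^TU\,\mathrm{diag}(\zeta_2)\,U\cdots\mathrm{diag}(\zeta_{k-1})\,U\zeta_k.$$

Take independent standard Gaussian vectors $X_1,\dots,X_{k-1}$, and put $Y_j=U^TX_j$ and $Y_0=X_k=e$. Let $\mathcal D$ be the law of $\zeta$ when $\zeta_j=\mathrm{sgn}(Y_{j-1}\odot X_j)$. Below, $c_0$ is an absolute constant.

- **(F1)** [Tal 2020, Claim 4.1 and Theorem 1.2]. For large $D$ there is $U$ such that $E_{\mathcal D}\phi\ge(2/\pi)^{k-1}$, and every product of $t\ge1$ distinct coordinates of $\zeta$ has expectation at most $(c_0t\log D/D)^{t(1-1/k)/2}$ in magnitude under $\mathcal D$.
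- **(F2)** [Sherstov et al. 2021]. For a Boolean decision tree of depth $d$ on $N$ variables, the absolute values of the Fourier coefficients of order $t\ge1$ sum to at most $c_0^t\sqrt{\binom dt(1+\log N)^{t-1}}$.
- **(F3)** [Chattopadhyay et al. 2021, Theorem 1.2]. Let a partial Boolean function on $N$ bits need $d$ randomized queries at error $2/5$. Replace each bit by the inner product modulo 2 of two strings of length $b\ge c_0\log N$, one held by each player. The resulting problem needs $\Omega((d-O(1))b)$ bits at error $1/3$.

**A clipped query problem.** Fix an integer $k>5/\delta$, a large power of two $D$, and $U$ from (F1). Put $\lambda=4^{-k}$ and $\tau=8^{-k}/4$. Define

$$r_0=\lambda e,\qquad r_j=U^T(\zeta_j\odot\mathrm{clip}(r_{j-1}))\ \ (0<j<k),\qquad\psi=\zeta_k^T\mathrm{clip}(r_{k-1})/D.$$

Without clipping, we would obtain vectors $\bar r_j$ and the value $\lambda\phi$.

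Under $\mathcal D$, the vectors $\zeta_1,\dots,\zeta_{k-1}$ are independent and uniform. A sum with independent random signs has fourth moment at most three times its squared variance. By Jensen's inequality and induction, every entry of $\bar r_j$ has fourth moment at most $3^j\lambda^4$. Since clip is nonexpansive and $|x-\mathrm{clip}(x)|\le x^2/4$,

$$E_{\mathcal D}|\psi-\lambda\phi|\le\sum_{j=1}^{k-1}\frac{E\|\bar r_j-\mathrm{clip}(\bar r_j)\|}{\sqrt D}\le\frac{2^k\lambda^2}4.$$

Hence $E_{\mathcal D}\psi\ge4\tau$. As $\psi\le1$, we get $\Pr_{\mathcal D}(\psi\ge2\tau)\ge2\tau$. Under the uniform distribution, $E\psi^2\le1/D$, so $|\psi|\le\tau/4$ with probability $1-o(1)$.

Suppose a query algorithm separates $\psi\ge2\tau$ from $|\psi|\le\tau/4$ with error $2/5$. A constant number of repetitions reduces its error to $\tau/4$. Its acceptance probabilities under the two distributions then differ by at least $\tau$. For depth $d$, however, (F1) and (F2) bound this difference by

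$$\sum_{t\ge1}\left(\frac{O(d\log^2D)}{D^{1-1/k}}\right)^{t/2},$$

which is $o(1)$ if $d\le D^{1-2/k}$. Thus $\Omega(D^{1-2/k})$ queries are needed.

**From queries to a chain.** Let $b_0=\lceil(\log_2D)/k\rceil$. Apply (F3) with strings consisting of a constant number of pieces of $b_0$ bits. The resulting problem needs $\Omega(D^{1-2/k})$ bits. Entry $i$ of $\zeta_j$ is now a product of factors $(-1)^{A_i\cdot B_i}$, one per piece, where Alice holds $A_i$ and Bob holds $B_i$.

Let $M=D4^{b_0}$, and index coordinates by $(i,\xi,\xi')$ with $i\le D$ and $\xi,\xi'\in\{0,1\}^{b_0}$. The characters $(-1)^{A\cdot\xi+B\cdot\xi'}$ form an orthogonal basis of the functions of $(\xi,\xi')$. Let $T$ be the orthogonal matrix having them as eigenvectors, with eigenvalues $(-1)^{A\cdot B}$.

For one piece, use four stages of (5). The first and third use Alice's vector $(-1)^{A_i\cdot\xi}$. The second and fourth use Bob's vector $(-1)^{B_i\cdot\xi'}$. The second matrix is $I\otimes T$ and the others are $I$. These stages map $r\otimes e$ to

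$$\big((-1)^{A_i\cdot B_i}\,\mathrm{clip}(r)_i\big)_i\otimes e.$$

Start with $\sigma_0=e$ and run through all pieces of $\zeta_1$, then those of $\zeta_2$, and so on. Multiply the very first matrix by $\lambda$. Replace the last matrix for $\zeta_j$ by $U^T\otimes I$ if $j<k$, and by $ee^T/M$ if $j=k$. Append $V_L=I$. This chain has constant length and $\Phi=\psi$.

Every state has norm at most $\sqrt M$, and the magnitudes of its entries depend only on $i$. They are therefore at most $\sqrt D=o(\sqrt M)$. Since $M\le4D^{1+2/k}$, the communication bound is $\Omega(M^{1-4/k})$, which exceeds $M^{1-\delta}$ for large $M$. Doubling $D$ multiplies $M$ by at most 8, so the required widths exist. ∎

## C. PROOF OF LEMMA 4.2

**Eigenvalues.** Consider the matrix with columns $z_i$. Its private rows form $I/4$ plus a matrix of norm at most $\sqrt{1024}/256=1/8$. Their singular values thus lie in $[1/8,3/8]$. The key rows have disjoint supports and squared norm $9/8$.

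On the signal and control rows, gates contribute norm at most $6\eta$. Carriers contribute at most $8a_0/\sqrt K\le8\eta$ for each of the $L+1$ positions. Probes and counterweights contribute $\sqrt2\theta$. The sum is below $1/16$, because $(L+2)\eta\le2^{-9}$. Part 1 follows from $9/64+9/8+1/256<3/2$.

**Helpers.** For any feasible $\alpha$, the weight of the private feature of a core instance is at most $17/4$ in magnitude. Every helper therefore has $z^Tw\le1/16+17/1024<1$, so its optimal dual variable is 1 in every training set containing it. If only a helper of $i$ is held out, then $|b_i|\ge1/4$ shows that its value is

$$\frac{b_i}{256}\left(\frac{\alpha_i}4+\frac{1023\,b_i}{256}\right)\ge2^{-11}.$$

From now on all helpers are present. Let $u=\sum_i\alpha_ig_i$, summed over core instances in the training set, and put $o_i=b_i+g_i^Tu$. Then $z_i^Tw=\alpha_i/16+o_i$. A held-out core instance has $d_i=o_i$. For the others, the optimality conditions are

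$$\alpha_i=\min(1,\max(0,16(1-o_i))).\tag{7}$$

In particular, $\alpha_i=1$ requires $o_i\le15/16$, and $\alpha_i=0$ requires $o_i\ge1$. The solution is unique by part 1.

**Other single instances.** With nothing held out, give triggers and counterweights $\alpha_i=1$, and carriers and gates $\alpha_i=0$. Then $u$ is 1 on keys and 0 elsewhere. In the order of Table I, the values $o_i$ are $1/2$, $3/4$, $1/2$, $33/32$ and $1$, so (7) holds. Holding out a carrier or a gate does not change this solution, and gives $d_i\ge1$.

Suppose holding out instance $i$ changes $(\alpha,w)$ to $(\alpha',w')$. Optimality gives $(\alpha_k-\alpha'_k)z_k^T(w-w')\le0$ for $k\ne i$. Summing yields $\|w-w'\|^2\le\alpha_iz_i^T(w-w')$, so $\|w-w'\|\le2$. For a counterweight, $d_i\ge1/2-2\theta$. This proves part 2.

**Holding out the triggers of $t$.** Give the carriers of $t$ the value $\alpha_i=1$, and keep the other non-gate variables as above. Choose the gate variables to minimize the dual with the rest fixed. The gates then satisfy (7). We estimate them and afterwards verify (7) for the rest.

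Let $\sigma_j$ and $s_j$ refer to query $t$, and write $\|x\|_M=\|x\|/\sqrt M$. Write $u$ as $a_j\tilde s_j/\sqrt M$ on signal layer $j$, and as $a_{j-1}\tilde\sigma_j/\sqrt M$ on control layer $j$. Write the gate variables of layer $j$ as $16\eta a_{j-1}\beta_j/\sqrt M$.

Let $E_1,E_2,E_3:R^{4M}\to R^M$ sum over $(\epsilon,\epsilon')$ with weights $\epsilon$, $\epsilon'$ and $\epsilon\epsilon'$, respectively. Each has norm 2. Table I and (7) give

$$\begin{aligned}
\tilde s_0&=\sigma_0-16\eta^2E_1\beta_1,\\
\tilde s_j&=\tfrac12V_jE_3\beta_j-16\eta^2E_1\beta_{j+1}\qquad(0<j<L),\\
\tilde s_L&=\tfrac12E_3\beta_L-\tau h_t,\\
\tilde\sigma_j&=\sigma_j-16\eta^2E_2\beta_j,\\
\beta_j&=P_j\big(E_1^T\tilde s_{j-1}+E_2^T\tilde\sigma_j-32\eta^2E_3^TV_j^T\tilde s_j\big),
\end{aligned}$$

where $P_j$ projects each entry onto $[0,\sqrt M/(16\eta a_{j-1})]$.

Let $\beta_j^*=P_j(E_1^Ts_{j-1}+E_2^T\sigma_j)$. By (6), this projection only takes positive parts. For $\sigma=\pm1$,

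$$\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\max(\epsilon s+\epsilon'\sigma,0)=|s+\sigma|-|s-\sigma|=2\sigma\,\mathrm{clip}(s).$$

Hence $s_j=\frac12V_jE_3\beta_j^*$. Also $\|\beta_j^*\|_M^2=2\|s_{j-1}\|_M^2+2\le4$.

Put $\Delta_0=0$, $\Delta_j=\|\beta_j-\beta_j^*\|_M$, $\Delta=\max_j\Delta_j$ and $\rho=2+\Delta$. Then $\|\beta_j\|_M\le\rho$, and the equations above imply

$$\|\tilde s_{j-1}-s_{j-1}\|_M\le\Delta_{j-1}+32\eta^2\rho,\qquad\|\tilde\sigma_j-\sigma_j\|_M\le32\eta^2\rho.$$

They also show that all $\|\tilde s_j\|_M$ and $\|\tilde\sigma_j\|_M$ are at most $2\rho$. Since $P_j$ is nonexpansive,

$$\Delta_j\le2\Delta_{j-1}+256\eta^2\rho.$$

Thus $\Delta\le2^{L+8}\eta^2\rho\le\tau(2+\Delta)/16$, and so $\Delta\le\tau/4$. Because $s_L=\Phi h_t$,

$$\|\tilde s_L-(\Phi-\tau)h_t\|_M\le\tau/4.$$

Let $\omega_{t'}=\theta a_Lh_{t'}^T\tilde s_L/M$. The rows $h_{t'}$ are orthogonal and $a_L=\theta/\tau$, so

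$$|\omega_{t'}|\le\theta^2/4\ \ (t'\ne t),\qquad|\omega_t-\theta^2(\Phi/\tau-1)|\le\theta^2/4.\tag{8}$$

For a high or low query, this gives $\omega_t\ge-3\theta^2/2$.

**Verification.** The remaining probes have $o_i=1/2+\omega_{t'}$, the other remaining triggers have $o_i=3/4$, and the counterweights have $o_i=1/2-\omega_{t'}$. All are below $15/16$.

The signal and control layers contribute at most $(L+1)2\rho a_0^2/K\le5(L+1)\eta^2<1/32$ in magnitude to $o_i$ of any carrier. The keys of $t$ have weight $1/2$ and all other keys have weight 1. Hence the carriers of $t$ have $o_i<29/32+1/32=15/16$, and the other carriers have $o_i>1$.

Thus (7) holds throughout. The held-out probe has $d_i=\omega_t$, and the other held-out triggers have $d_i=1/4$. Part 3 follows from (8). ∎

## D. PROOF OF THEOREMS 3.1–3.3

The bounds are trivial if $v$ is bounded or $p\ge v$, so assume that $v$ is large and $p<v$. Except for Theorem 3.2, implied constants may depend on $\delta$.

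### D.1. The Data Set

For Theorems 3.1 and 3.3, take the chain of Lemma 4.1(a) with $\delta/2$ in place of $\delta$. For Theorem 3.2, take that of Lemma 4.1(b). Let $R$ be its hardness parameter. We use two parameter settings.

- For the first claim of Theorem 3.1, choose $a_0$ so that $\theta=1/32$, and let $K=\lceil a_0^2/\eta^2\rceil$. Both are constants, so (6) holds for large $M$. Here $\theta^2/2=2^{-11}>10^{-4}$, and we take $c\le1/K$.
- Otherwise take $K=1$ and $a_0=\eta$. Then (6) holds because $\|s_j\|_\infty\le\sqrt M$. For Lemma 4.1(a), $\theta$ is a constant and we take $c<\theta^2/2$. For Lemma 4.1(b), $\theta^2=\Theta(M^{-20})$.

Choose $M=\Theta(v)$ with $\Gamma\le v/100$. Take $\lfloor l/(Kv)\rfloor\ge1$ disjoint ranges of $Kv$ consecutive indices. Each contains $K$ indices of every standard fold. In each range place $\lfloor v/(2\Gamma)\rfloor$ groups, so that two instances of a group share a standard fold exactly when they are triggers of the same query. Different groups use disjoint features, so their SVM problems decouple. There are $N=\Theta(l)$ queries.

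Each of the remaining $l'\ge l/2$ instances has a private feature of value $1/4$ and the value $1/(2\sqrt{l'})$ on one new common feature. Their Gram matrix has eigenvalues in $[1/16,5/16]$, and their dual variables always equal 1. Under the standard folds their validation values are at least $1/8$. The labels $y_i$ are fixed arbitrarily.

Let $\nu=\mu_+$ for Theorems 3.1 and 3.2, and $\nu=(\mu_++\mu_-)/2$ for Theorem 3.3. Queries will be drawn independently from $\nu$, $\mu_+$ or $\mu_-$. For each $j<L$, the matrix in the definition of admissibility then has independent uniform signs. Hoeffding's inequality over two $1/4$-nets of size $9^M$ shows that its norm exceeds $8\sqrt M$ with probability at most $81^M\exp(-8M)$. A given group is thus admissible with probability $1-o(1)$.

If a group is not admissible, we replace its queries by a fixed admissible list of high inputs. By Lemma 4.2, the resulting data set is always well conditioned. Under the standard folds it satisfies the required bound on all $|d_i|$, and its CV accuracy is 100% exactly when all its queries are high. The inequalities have slack, so strong convexity of the dual also permits rounding all entries to $O(\log l)$ bits.

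### D.2. Simulating the Method

Let $r=400K^2\le m$. Cut the files into $r$ consecutive runs of at most $2m/r$ files each. Call a query *clean* if its $2K$ carriers lie in different runs and the fold of its triggers contains no other instance of its group. A given query fails to be clean with probability at most $4K^2/r+\Gamma/v\le0.02$.

Give each run to Alice or Bob by a fair coin. Call a query *good* if it is clean and each of its carriers lies in a run of its own player. Given the split and the folds, a clean query is good with probability exactly $4^{-K}$.

Suppose Alice and Bob hold the parts $X_q$ and $Y_q$ of $N$ inputs. Their public randomness $W$ contains the split, the folds, the method's coins, the owners of the runs, and $N$ spare inputs drawn from $\nu$. They use $(X_q,Y_q)$ for a good query $q$ and the spare input otherwise.

Each player checks admissibility at the positions they own and sends one bit per group. Each can now write down every instance in their runs. They simulate the method by sending its memory after each run. The transcript $\Pi$ has at most $pr+2$ messages and at most $\Lambda=prS+l$ bits.

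### D.3. A Protocol for One Input

Given one input $(X,Y)$, the players publicly draw $W$ and a uniform $J\le N$, conditioned on $J$ being good. They put $(X_J,Y_J)=(X,Y)$. They publicly draw $X_{<J}$ and $Y_{>J}$ from the marginals of $\nu$, and privately draw the missing parts from the conditional laws. They then run the simulation and announce one further bit.

For Theorems 3.1 and 3.2, the answer is "low" if the method reports an accuracy below 100%. For Theorem 3.3, it is "low" if the label reported for the probe of $J$ differs from its true label.

**Error.** Let $(X,Y)$ have law $\mu_+$ or $\mu_-$. Consider the experiment in which $J$ is uniform, query $J$ has this law, and the other queries have law $\nu$, independently of the split, the folds and the coins. The simulated execution is this experiment conditioned on $J$ being clean. Indeed, spare inputs also have law $\nu$, and all clean outcomes become good with the same probability.

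For Theorems 3.1 and 3.2, the method fails in this experiment with probability at most $0.1$. For Theorem 3.3, averaging over the two laws makes $J$ independent of the data. By (4), under either law, the probability that the probe of $J$ has $|d_i|\ge c$ and is reported wrongly is at most $2cl/N$. This is at most $0.1$ for small $c$. In both cases Lemma 4.2 bounds the error of the protocol by $0.1/0.98+o(1)\le1/5$.

**Information.** Let $(X,Y)\sim\nu$. For fixed $W$, independence of the pairs and the chain rule give

$$\sum_qI(X_q;\Pi\mid X_{<q},Y_{\ge q})\le\sum_qI(X_q;\Pi\mid X_{<q},Y_1,\dots,Y_N)\le\Lambda.$$

The same holds with the players exchanged and the order reversed. Conditioning on $J$ being good multiplies the density of $(W,J)$ by at most $4^K/0.98$. Hence the total information that the players learn about each other's inputs, including the last bit, is

$$\mathcal I=O(\Lambda/N+1)=O(pS/l+1).$$

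### D.4. Compressing the Protocol

We use Theorem 2.1 of Braverman and Rao [2011]. Suppose a sender knows a distribution $P$ and a receiver knows $P'$. With public coins, the sender can output a sample of $P$ that the receiver recovers with probability at least $1-\epsilon$, conditionally on each value. The expected communication is $O(\mathrm{KL}(P\|P')+\log(1/\epsilon)+1)$.

Apply this to each of the at most $T=pr+3$ messages, with $\epsilon=1/(20T)$. Here $P$ is the law of the message given the sender's input, the public randomness and the earlier messages. The receiver takes its own conditional law under $\nu$, chosen arbitrarily if undefined, and averages it with the uniform distribution. Averaging makes the divergence finite and adds at most one bit.

Under $\nu$, the expected divergences sum to at most $\mathcal I+T$. The law of the histories without a disagreement is dominated by their law in the original protocol. The expected communication up to the first disagreement is therefore at most some $H=O(\mathcal I+T\log T)$. Since $\nu\ge\mu_+/2$, it is at most $2H$ under $\mu_+$.

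Stop after $40H$ bits, and answer "low" if the protocol has not finished. A disagreement has probability at most $1/20$. Stopping is harmless under $\mu_-$, and by Markov's inequality it adds at most $1/20$ to the error under $\mu_+$. Both errors are at most $3/10$.

Hardness of the chain gives $R=O(H)=O(pS/l+p\log2p)$. As $p<v$,

$$p(S+l\log v)=\Omega(lR).$$

With $R=\Omega(v)$, this is Theorem 3.2. With $R=\Omega(v^{1-\delta/2})$, it implies (3). ∎

## E. PROOF OF THEOREM 5.1

Let $A=Q+I/2$ and $G=A^{-1}$, whose eigenvalues lie in $[2/5,2]$. Put $r_i=1-d_i$. The dual solution without fold $F$, extended by zeros, satisfies $A\alpha=e-r^F$, where $r^F$ equals $r$ on $F$ and zero elsewhere. Since $\alpha_F=0$, we obtain the known identity $G_{FF}r_F=(Ge)_F$ [An et al. 2007]. Thus $\bar Gr=Ge$, where $\bar G$ keeps only the diagonal blocks of $G$ given by the folds. In particular, $\|r\|\le5\sqrt l$.

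We estimate $\bar G$ by a block version of the diagonal estimator of Bekas et al. [2007]. Let $D_1,\dots,D_k$ be independent diagonal matrices with one uniform sign per fold, and put $\hat G=k^{-1}\sum_jD_jGD_j$. Then $E\hat G=\bar G$, and the eigenvalues of $\hat G$ lie in $[2/5,2]$. The centered summands have norm at most 2, so the matrix Hoeffding inequality [Tropp 2012, Theorem 1.3] gives

$$\Pr(\|\hat G-\bar G\|>\epsilon)\le2l\exp(-k\epsilon^2/32).$$

Take $\epsilon=c^{3/2}/19$ and $k=O(c^{-3}\log(l/c))$, so that this probability is at most $c/2$. Outside this event, $\hat r=\hat G^{-1}Ge$ satisfies

$$\|\hat r-r\|=\|\hat G^{-1}(\bar G-\hat G)r\|\le12.5\,\epsilon\sqrt l.$$

Two passes multiply $k$ vectors by $A$, using $O(kl)$ numbers. Richardson iteration therefore applies $G$ or $\hat G$ to relative accuracy $\epsilon/1000$ in $O(\log(1/\epsilon))$ passes. An outer Richardson iteration with $O(\log(1/\epsilon))$ steps finds $\hat r$ within $0.5\,\epsilon\sqrt l$.

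We report the labels given by the resulting estimates of $d_i$. At most $(13\epsilon)^2l/c^2\le cl/2$ instances with $|d_i|\ge c$ get a wrong label. The exceptional event adds at most $cl/2$ in expectation. ∎
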